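# Counting the Operator Applications in Optimal Sliding-Window Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy algorithm of Basin, Klaedtke, and Zălinescu aggregates $k$ sliding windows over $n$ elements with the fewest operator applications possible when only associativity is used. We determine how large this minimum is by expressing it through the subtree heights of a plane tree built from the windows. For $n\ge4$, its maximum over all window sequences is exactly $4n-6-\min_{j\ge0}\big(6j+\lceil (n+1)/2^j\rceil\big)$. For a uniformly random window sequence that leads from the first element to the last, moving one margin by one position at a time, it is concentrated around $(2+\pi^2/6)\,n$. We also find the leading constant for uniformly random window sequences with arbitrary steps when $k/n$ has a positive finite limit. For $k=n$, it is $\pi^2/3-1$.

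*Keywords:* Sliding window, greedy algorithm, worst-case complexity, average-case complexity, plane tree

## 1. Introduction

*Problem Statement.* An *input* $A$ consists of a number $n\ge1$ of *positions* and a nonempty sequence of *windows* $w_j=(\ell_j,r_j)$, for $j=1,\dots,k$. We require that $1\le\ell_j\le r_j\le n$ and that both margins are nondecreasing in $j$. The task is to compute $a_{\ell_j}\oplus\dots\oplus a_{r_j}$ for all $j$, where the $a_i$ are unknown elements and $\oplus$ is only known to be associative. Accordingly, each step of a *computation* applies $\oplus$ to the already available values of two adjacent intervals. The *cost* $c(A)$ is the least number of steps that produces all $k$ values.

Basin, Klaedtke, and Zălinescu [2] show that a greedy online algorithm takes exactly $c(A)$ steps and that $c(A)\le4n-2$. The Two-Stacks algorithm [13] gives $c(A)\le 2n+k$. So we know how to attain the optimum, but these results do not tell us its value. We ask which feature of the windows determines the cost, which inputs are the most expensive, and what a typical input costs.

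*Example.* Consider the windows
$$(1,1),(1,2),\dots,(1,n-1),\ (2,n-1),\ (2,n),(3,n),\dots,(n,n).$$
Their cost is $3n-7$, and for $4\le n\le12$ no input is more expensive. The pattern breaks at $n=13$. Start at $(1,1)$ and move one margin by one position at a time. Advance the left margin once at each of the right margins $6,8,9,10,11$, twice at $12$, and five times at $13$. This input has cost $33=3n-6$. Its irregular shape comes from a recursive construction whose cost per element tends to $4$.

*Overview.* In Section 2, we describe the greedy algorithm by a rule that treats positions and windows symmetrically. In Section 3, we arrange the positions and windows in a plane tree. Up to explicit boundary terms, the cost is $n$ plus the number of nodes that are higher than all their left siblings. In Section 4, we prove that the maximal cost for $n\ge4$ positions is
$$4n-6-\min_{j\ge0}\Big(6j+\Big\lceil\frac{n+1}{2^j}\Big\rceil\Big)=4n-6\log_2n+O(1).$$
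When $k$ is also prescribed, the maximum is $\min\{4n,\,2n+k,\,n+3k\}-O(\log(n+k))$. In Section 5, we prove that the cost per position of a uniformly random input with $k/(n+k)\to q\in(0,1)$ converges to
$$\gamma(q)=\frac{\pi^2q}{6}+\frac{\pi q\cot(\pi q)}{1-2q}-\frac q{1-q},$$
where $\gamma$ is extended continuously to $q=\frac12$ and $q=1$. We also treat inputs without repeated windows and inputs with unit steps. Section 6 covers consequences and earlier work.

## 2. Algorithm

The algorithm of [2] keeps an ordered binary tree whose nodes are intervals with their values. In iteration $j$, it divides $w_j$ into *pieces*. These are the maximal subtrees of the previous tree that lie within $w_j$, followed by single-node trees for the positions of $w_j$ that are not in $w_{j-1}$. It then combines the pieces from right to left. This takes one step less than there are pieces. The resulting tree has a node $(i,r_j)$ for every position $i$ at which a piece starts, and all newly created inner nodes are of this form.

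Our reductions can produce empty windows. We therefore define an *instance* like an input, except that we only require $n,k\ge0$ and $1\le\ell_j\le r_j+1\le n+1$. We set $\ell_0:=1$ and $r_0:=0$.

A *cell* is a pair $(i,j)$ with $1\le j\le k$ and $\ell_j\le i\le r_j$. The cell $(i',j')$ *blocks* the cell $(i,j)$ if $i'<i$, $j'<j$, and both $(i',j)$ and $(i,j')$ are cells. Equivalently,
$$j'<j\quad\text{and}\quad\ell_j\le i'<i\le r_{j'}.$$
By recursion on $j$, we call a cell *marked* if no marked cell blocks it. Let $\mu(A)$ be the number of marked cells.

**Lemma 1.** *For every input, a piece starts at position $i$ in iteration $j$ if and only if $(i,j)$ is marked.*

*Proof.* We use induction on $j$. Suppose that no piece starts at the position $i$ of $w_j$. The piece containing $i$ has an inner node as its root, created in some iteration $j'<j$. This node is $(i',r_{j'})$, where $\ell_j\le i'<i\le r_{j'}$ and a piece started at $i'$ in iteration $j'$. Hence $(i',j')$ is marked and blocks $(i,j)$.

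Conversely, let a marked cell $(i',j')$ block $(i,j)$. The tree of iteration $j'$ has the node $(i',r_{j'})$. This interval lies within each of $w_{j'},\dots,w_j$, so it is part of a piece in each of the iterations $j'+1,\dots,j$. It contains both $i-1$ and $i$, so no piece starts at $i$. ∎

The next lemma restates the optimality theorem of [2]. The marked cells give a short proof in the style of a fooling-set argument, which we include for completeness.

**Lemma 2.** *Every input $A$ with $k$ windows satisfies $c(A)=\mu(A)-k$.*

*Proof.* By Lemma 1, the greedy algorithm takes $\mu(A)-k$ steps.

Now take any computation and unfold the value of each $w_j$ into an ordered binary tree. For each two consecutive marked cells $(i,j)$ and $(i',j)$, charge the step at the lowest common ancestor of the positions $i$ and $i'$. This makes $\mu(A)-k$ charges. The charges of one window go to distinct steps, since each step splits its interval between the two positions in question.

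Suppose that two windows $j'<j$ charge the same step. Its left operand contains a position $i'$ with $(i',j')$ marked, and its right operand contains a position $i$ with $(i,j)$ marked. Both operands lie within both windows. So $(i',j')$ blocks $(i,j)$, a contradiction. ∎

## 3. Pruning

We associate a plane tree $T(A)$ with an instance $A$. Its *ordinary* nodes are the positions $1,\dots,n$ and the windows $1,\dots,k$. It has two further nodes, a position $n+1$ and a window $k+1$. The latter is the root.

- (T1) The parent of a window $j\le k$ is the position $r_j+1$.
- (T2) The parent of a position $i$ is the first window $j\le k$ with $\ell_j>i$, or the root if there is none.
- (T3) Siblings are ordered by their indices.

We reserve the word *leaf* for ordinary nodes without children. Thus position $i$ is a leaf iff no window has right margin $i-1$, and window $j$ is a leaf iff $\ell_j=\ell_{j-1}$. Following [4], a leaf is *old* if it is a first child. A position $i$ with $2\le i\le n$ is a first child iff some window has left margin $i$. A window $j$ with $2\le j\le k$ is a first child iff $r_j>r_{j-1}$. An ordinary node is *idle* if it is an empty window or a position that lies in no window.

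The *pruned* instance $\partial A$ is obtained by deleting all leaves and renumbering. The new left margin of a surviving window $j$ is one plus the number of surviving positions below $\ell_j$. Its new right margin is the number of surviving positions up to $r_j$. The cells of $\partial A$ are therefore the cells of $A$ whose coordinates both survive.

**Lemma 3.** *Let $A$ be an instance.*

- (a) *$T(A)$ is a tree, and its shape determines $A$.*
- (b) *$T(\partial A)$ is $T(A)$ with its leaves deleted.*
- (c) *The parent of an idle node is the leftmost node of its depth.*

*Proof.* (a) Since $\ell_j\le r_j+1$, the grandparent of a node has a larger index than the node. So there are no cycles. The parent map is monotone on positions and on windows. Hence, of two nodes of the same kind, the one with the larger index reaches the root no later than the other. It follows that the nodes of each kind are numbered by decreasing depth, and from left to right within each depth. The shape thus determines the indices. It then determines $r_j$ by (T1), and $\ell_j-1$ as the number of positions whose parent is at most $j$.

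(b) The parent of a surviving node survives. After renumbering, it still satisfies (T1) or (T2).

(c) Let window $j$ be empty, with parent $i=r_j+1=\ell_j$. If $i$ is not leftmost, position $i-1$ has the same depth. The parent of $i-1$ then has smaller depth than $j$, and hence an index greater than $j$. This contradicts $\ell_j>i-1$.

Now let a position $i$ have a parent $j$ that is not leftmost. The parent $r_{j-1}+1$ of window $j-1$ has smaller depth than $i$, so $r_{j-1}\ge i$. Also $\ell_{j-1}\le i$ by (T2). Hence $i$ is not idle. ∎

A cell $(i,j)$ is *left* if $i=\ell_j$, and it is *new* if $i>r_{j-1}$. It is *outer* if at least one of its coordinates is a leaf. Let $b(A)$ be the sum of the following three numbers:

- the number of idle leaves,
- the number of leaves among position $1$ and window $1$,
- the number of outer cells that are both left and new.

**Lemma 4.** *Let $A$ be an instance with $L$ leaves, of which $L'$ are old, and with $z$ idle nodes. Then*
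$$\mu(A)-\mu(\partial A)=L+L'-b(A).$$
*Moreover, $0\le b(A)\le3+2z$, and $b(A)=3$ if $z=0$ and $n\ge1$.*

*Proof.* Call a cell a *border* cell if it is left or new. No cell blocks a border cell, so all border cells are marked. We establish two facts.

(i) *Every marked outer cell is a border cell.* Let $(i,j)$ be outer with $\ell_j<i\le r_{j-1}$. If $j$ is a leaf, the left cell $(\ell_j,j-1)$ blocks it. If $i$ is a leaf, let $j'<j$ be the first window containing $i$. We have $r_{j'-1}<i$. In fact $r_{j'-1}<i-1$, because $i\ge2$ and $i-1$ is not a right margin. Since also $i-1\ge\ell_j\ge\ell_{j'}$, the pair $(i-1,j')$ is a new cell that blocks $(i,j)$. In both cases, $(i,j)$ is unmarked.

(ii) *Border cells block only outer cells.* Let $(i',j')$ block $(i,j)$. If $i'=\ell_{j'}$, then $\ell_j\le\ell_{j'}$, so $j$ is a leaf. If $i'>r_{j'-1}$, then $r_{j'-1}<i-1<r_{j'}$, so $i$ is a leaf.

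By (i) and (ii), no marked outer cell blocks a surviving cell. By induction on $j$, a surviving cell is marked in $\partial A$ iff it is marked in $A$. Hence $\mu(A)-\mu(\partial A)$ is the number of outer border cells, which we now count.

Each non-idle leaf window has one left cell. The other outer left cells $(i,j)$ have a leaf $i$ and satisfy $\ell_{j-1}<\ell_j=i$. They correspond bijectively to the old leaf positions $i\ge2$. Indeed, for such an $i$, the first window with left margin $i$ is nonempty, because $i-1$ is not a right margin.

Similarly, each non-idle leaf position has one new cell. The other outer new cells $(i,j)$ have a leaf $j$ and a position $i$ that is not a leaf, which forces $j\ge 2$ and $i=r_{j-1}+1$. They correspond bijectively to the old leaf windows $j\ge2$, since such a window satisfies $\ell_j=\ell_{j-1}\le r_{j-1}+1\le r_j$.

Adding these counts and subtracting the cells counted twice gives the identity.

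For the bounds, let $(i,j)$ be outer, left, and new, with $j\ge2$. If $j$ is a leaf, window $j-1$ is empty. If $i$ is a leaf, then $r_{j-1}<i-1<\ell_j$, so position $i-1$ is idle. A cell that is left and new is determined by either of its coordinates. So there are at most $z$ such cells, and at most one more with $j=1$. This gives $b(A)\le3+2z$. If $z=0$ and $n\ge1$, then position $1$ and window $1$ are leaves and $(1,1)$ is a cell, so $b(A)=3$. ∎

The *height* of a node is the number of edges on a longest downward path from it. An ordinary node is a *record* if its height exceeds the heights of all its left siblings. Let $\mathrm{rec}(A)$ be the number of records in $T(A)$.

**Theorem 5.** *Every instance satisfies*
$$\mu(A)=n+k+\mathrm{rec}(A)-\sum_{t\ge0}b(\partial^tA).$$
*In particular, $\mu(A)\le2(n+k)$, and every input has cost $n+\mathrm{rec}(A)-\sum_{t\ge0}b(\partial^tA)$.*

*Proof.* By Lemma 3(b), the leaves of $\partial^tA$ are the ordinary nodes of height $t$ in $T(A)$. Such a leaf is old iff all its left siblings were deleted earlier, that is, iff it is a record. Now sum Lemma 4 over $t$. ∎

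For illustration, take the windows $(1,3),(1,4),(2,4)$ from [2]. There are five leaves: the positions $1,2,3$ and the windows $1,2$. All but position $3$ are old. Pruning retains position $4$ and window $3$, both of which are then old leaves. So there are six records and two rounds, and the cost is $4+6-2\cdot3=4$.

## 4. Worst-Case Complexity

Let $M(n)$ be the maximal cost of an input with $n$ positions. We use three classes of instances.

- An input is *unit-step* if it leads from $(1,1)$ to $(n,n)$ and each step increases exactly one margin by one. It has $2n-1$ windows.
- An input is *full* if every position occurs both as a left margin and as a right margin. Unit-step inputs are full.
- An instance is *square of size $m\ge0$* if $n=k=m$ and $\ell_j=j\le r_j$ for all $j$.

None of these instances has idle nodes. Let $g(m)$ be the maximum of $\mu$ over the square instances of size $m$. The next two lemmas show that pruning alternates between full and square instances.

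**Lemma 6.** *Let $B$ be a full input with $n$ positions and $k$ windows. Let $u$ be the number of $j\ge2$ with $\ell_j=\ell_{j-1}$ and $r_j>r_{j-1}$. Then $u\le\min\{n-1,k-n\}$, the instance $\partial B$ is square of size $n-1$, and*
$$\mu(B)=k-n+u+1+\mu(\partial B).$$
*Moreover, every square instance of size $n-1$ is $\partial B$ for some unit-step input $B$, and $M(n)=g(n-1)$.*

*Proof.* The right margin increases in $n-1$ steps, and the left margin stays fixed in $k-n$ steps. This bounds $u$.

The surviving nodes are the positions $i\ge2$ and, for each of them, the first window with left margin $i$. So $\partial B$ is square. There are $k-n+2$ leaves, of which $u+2$ are old. Lemma 4 gives the identity.

Given a square instance with right margins $r_1,\dots,r_{n-1}$, take the unit-step input whose left margin moves to $i+1$ when its right margin is $r_i+1$. It prunes to the given instance.

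For a unit-step input, $u=n-1$ and $k=2n-1$, so $c(B)=\mu(\partial B)$ by Lemma 2. Finally, the windows of any input all occur in some unit-step input: to pass from one window to the next, move the right margin first and then the left margin. Adding windows cannot lower the cost, so $M(n)=g(n-1)$. ∎

**Lemma 7.** *Let $A$ be square of size $m\ge1$, with $d$ distinct right margins. Then*
$$\mu(A)=2(m-d)+1+\mu(\partial A).$$
*The instance $\partial A$ has $d-1$ positions and $m-1$ windows. If $d\ge2$, discarding its empty windows gives a full input. Conversely, every full input with $d-1$ positions and $m-1$ windows is $\partial A$ for such an $A$.*

*Proof.* The largest right margin is $m$, so $d-1$ positions survive. The leaves are the other $m-d+1$ positions and window $1$. All of them are old, and Lemma 4 gives the identity.

Let $s$ be a surviving position. Then $s\ge2$, so window $s$ survives, and its first position is $s$. Next, let $j$ be the first window with $r_j\ge s$. We have $2\le j\le s$, since $s-1$ is a right margin and $r_s\ge s$. No right margin lies in $\{s,\dots,r_j-1\}$, so $s$ is the last surviving position of window $j$. This proves fullness.

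Conversely, let $B$ be full with windows $(\ell'_j,r'_j)$ for $1\le j\le m-1$. Put
$$s_t:=1+|\{j:\ell'_j\le t\}|\quad\text{for }1\le t\le d-1,\qquad s_d:=m+1.$$
Then $2\le s_1<\dots<s_{d-1}=m$, and $s_t\le j$ iff $t<\ell'_j$. Define $A$ by $\ell_j:=j$ and
$$r_1:=s_1-1,\qquad r_{j+1}:=s_{r'_j+1}-1.$$
This instance is square, because $r_{j+1}\ge s_{\ell'_j}\ge j+1$. Its right margins are $s_1-1,\dots,s_d-1$, so its surviving positions are $s_1,\dots,s_{d-1}$. Window $j+1$ contains $s_t$ iff $\ell'_j\le t\le r'_j$. Hence $\partial A=B$. ∎

**Theorem 8.** *We have $M(1)=0$, $M(2)=1$, $M(3)=3$, and, for $n\ge4$,*
$$M(n)=4n-6-\min_{j\ge0}\Big(6j+\Big\lceil\frac{n+1}{2^j}\Big\rceil\Big).$$

*Proof.* For $N\ge2$, define
$$\delta(N):=4(N-2)-g(N-2),\qquad F(N):=\min_{j\ge0}\big(6j+\lceil N/2^j\rceil\big).$$
By inspection, $g(0)=0$, $g(1)=1$, and $g(2)=3$. So $\delta(2)=0$, $\delta(3)=3$, and $\delta(4)=5$. Since $M(n)=4n-4-\delta(n+1)$, it suffices to prove that $\delta(N)=F(N)+2$ for $N\ge5$. Throughout, $m:=N-2$.

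We first prove $\delta(N)\ge F(N)+2$ for $N\ge 5$ by induction. Let $A$ attain $g(m)$ and have $d$ distinct right margins. If $d=1$, then $\mu(A)=2m-1$, so $\delta(N)=2N-3\ge N+2\ge F(N)+2$. If $d\ge2$, Lemmas 6 and 7 yield
$$g(m)\le3(m-d)+2+\min\{d-2,\,m-d\}+g(d-2).$$
This is equivalent to
$$\delta(N)\ge\delta(d)+6+\max\{N-2d,0\}.\tag{1}$$
For $d\in\{2,3,4\}$, the right side is at least $N+2\ge F(N)+2$. For $d\ge5$, we use
$$\lceil N/2^{j+1}\rceil\le\lceil d/2^j\rceil+\max\{N-2d,0\},$$
which gives $F(N)\le F(d)+6+\max\{N-2d,0\}$. The claim follows from (1) and the induction hypothesis for $d\le N-2$.

For the opposite inequality, let $B$ be any full input with $d-1$ positions and $m-1$ windows. By Lemmas 6 and 7,
$$g(m)\ge3(m-d)+2+u+\mu(\partial B).\tag{2}$$
We apply (2) to three choices of $B$.

- (a) For $N\ge4$, take $d=2$ and $m-1$ copies of the window $(1,1)$. This gives $\delta(N)\le N+2$.
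- (b) For $N=2d\ge4$, take a unit-step input with $\mu(\partial B)=g(d-2)$. It has $2d-3=m-1$ windows and $u=d-2$. This gives $\delta(N)\le\delta(d)+6$.
- (c) For $N=2d-1\ge5$, take the same unit-step input. Its first step moves the right margin and its last step moves the left margin. So it has consecutive windows $(\ell,r-1),(\ell,r),(\ell+1,r)$. Delete the middle one. The input stays full, $\partial B$ is unchanged, and $u=d-3$. Again, $\delta(N)\le\delta(d)+6$.

We have $F(N)=N$ for $N\le6$, and $F(N)=\min\{N,\,6+F(\lceil N/2\rceil)\}$ for $N\ge7$. By induction, $\delta(N)\le F(N)+2$ for all $N\ge4$. ∎

**Corollary 9.** *The maximal cost of an input with $n$ positions and $k$ windows is at most $\min\{4n,\,2n+k,\,n+3k\}$, and it is within $O(\log(n+k))$ of this bound.*

*Proof.* The first two upper bounds follow from Theorems 8 and 5. For the third, discard the idle positions and *transpose* the input, that is, exchange the coordinates of all cells. The result is an input with $k$ positions and at most $n$ windows. Transposition preserves blocking and therefore $\mu$. So $\mu\le4k+n$, and the original cost is at most $n+3k$.

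For the lower bound, let $E_m$ be a unit-step input with $m$ positions and cost $M(m)=4m-O(\log(m+1))$. Its transpose $E'_m$ has $2m-1$ positions, $m$ windows, and cost $M(m)+m-1$.

If $k\ge2n$, take $E_n$ and repeat a window. If $n\ge2k$, take $E'_k$ and extend its last window to position $n$, which adds $n-2k+1$ marked cells. Otherwise, place $E_x$ and $E'_y$ side by side, where $x=\lfloor(2k-n)/3\rfloor$ and $y=\lfloor(2n-k)/3\rfloor$, omitting a part of size zero. This uses at most $n$ positions and $k$ windows, and we pad with idle positions and repeated windows. The costs of the parts add up, and $4x+5y=2n+k-O(1)$. ∎

## 5. Average-Case Complexity

We compare $T(A)$ with a branching process. The *type* of a position is the list $(c_1,\dots,c_d)$, where $d$ is its number of children and $c_s$ is the number of children of its $s$th child. A probability distribution $P$ on types defines a random plane tree $G$. Its root is a position, and all its positions draw their types independently from $P$. The *weight* of an input is the product of the $P$-probabilities of the types of its positions $2,\dots,n+1$. We omit position $1$ because it is a leaf in every input.

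**Lemma 10.** *Suppose that $G$ is almost surely finite and that its root has, in expectation, $\kappa<\infty$ children and one grandchild. Let $\rho$ be the expected number of records among these children and grandchildren. Let $\mathcal A_n$ be a nonempty set of inputs with $n$ positions and $k=k(n)$ windows, where $k/n\to\kappa$. Suppose that the least weight in $\mathcal A_n$ is at least $e^{-o(n)}/|\mathcal A_n|$. Then, for every $\varepsilon>0$, the fraction of $A\in\mathcal A_n$ with $|c(A)-(1+\rho)n|>\varepsilon n$ is $e^{-\Omega(n)}$.*

*Proof.* For a finite plane tree $\tau$ whose root is a position, let $N_\tau(A)$ be the number of positions whose subtree in $T(A)$ is $\tau$. We prove two facts.

- (a) For all $\tau$ and $\eta>0$, the fraction of $A\in\mathcal A_n$ with $|N_\tau(A)-n\Pr[G=\tau]|>\eta n$ is $e^{-\Omega(n)}$.
- (b) If a sequence of inputs has $n\to\infty$, $k/n\to\kappa$, and $N_\tau/n\to\Pr[G=\tau]$ for all $\tau$, then $c(A)/n\to1+\rho$.

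These imply the lemma. Indeed, by (b) and a diagonal argument, there are an $\eta>0$ and finitely many $\tau$ such that, for large $n$, a deviation of the cost by more than $\varepsilon n$ forces a deviation of one of these $N_\tau$ by more than $\eta n$.

We first prove (a). The *code* of a tree lists the types of its positions in preorder. The code of $T(A)$ determines $T(A)$, and hence $A$ by Lemma 3(a). Moreover, $N_\tau(A)$ is the number of occurrences of the code of $\tau$ as a contiguous subword. Delete the letter of position $1$. This changes the number of occurrences by $O(1)$, and at most $n+1$ inputs yield the same shortened code. The weight of $A$ is the probability that $n$ independent samples from $P$ form its shortened code.

In such a random word, the expected number of occurrences is $n\Pr[G=\tau]+O(1)$, and changing one letter changes this number by $O(1)$. The bounded differences inequality [11] says that if each of $n$ independent variables can change a function by at most $C$, then the function deviates from its mean by $x$ or more with probability at most $2e^{-2x^2/(nC^2)}$. So the exceptional inputs in (a) have total weight at most $(n+1)e^{-\Omega(n)}$. Dividing by the least weight proves (a).

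We now prove (b). The *owner* of a node is the position of which it is a child or grandchild, if there is one. Given a finite set of trees, call a node *typical* if its owner's subtree is in the set. The number of typical nodes, divided by $n$, converges. As the set grows, the limit tends to $\kappa+1$, which is also the limit of $(n+k)/n$. So for every $\eta>0$, some finite set eventually makes all but $\eta n$ nodes typical. This has the following consequences.

- (i) $\mathrm{rec}(A)/n\to\rho$, since the owner's subtree determines whether a node is a record.
- (ii) Likewise, there are $(h_t+o(1))n$ ordinary nodes of height at least $t$, where $h_t$ is the expected number of such nodes among the children and grandchildren of the root of $G$. By dominated convergence, $h_t\to0$ as $t\to\infty$.
- (iii) $T(A)$ has height $o(n)$, since its height is at most $t+2+(h_t+o(1))n$ for every $t$.
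- (iv) Any $o(n)$ nodes have $o(n)$ children in total, since typical nodes have a bounded number of siblings.

Fix $t$. By Lemma 3(b,c) and (iii), the idle nodes of $\partial^tA$ are children of $o(n)$ nodes of $T(A)$. By (iv), there are $o(n)$ of them. Thus $b(\partial^tA)=o(n)$ by Lemma 4.

Now fix $s$ and sum Lemma 4 over $t<s$. Up to $o(n)$, the difference $\mu(A)-\mu(\partial^sA)$ is the number of ordinary nodes of height below $s$ plus the number of records among them. By Theorem 5 and (ii), $0\le\mu(\partial^sA)\le(2h_s+o(1))n$. Therefore
$$|\mu(A)-n-k-\mathrm{rec}(A)|\le(2h_s+o(1))n.$$
Letting $s$ grow and using (i) and Lemma 2 proves (b). ∎

We need the following distributions. For $0<q<1$ and $p:=1-q$, let
$$P_q(c_1,\dots,c_d):=pq^d\prod_{s=1}^dqp^{c_s}.$$
That is, a position has $d$ children with probability $pq^d$, and a window has $c$ children with probability $qp^c$. Here $\kappa=q/p$. Let $P_1$ give probability $2^{-d-1}$ to the type $(0,1,\dots,1)$ with $d\ge0$ ones. Here $\kappa=2$. In all cases, the positions of $G$ form a nondegenerate branching process with mean offspring one, so $G$ is almost surely finite.

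**Lemma 11.** *For $0<q\le1$, the distribution $P_q$ has $1+\rho=\gamma(q)$.*

*Proof.* Let $q<1$. Let $x_t$ and $y_t$ be the probabilities that a position and a window, respectively, have height at least $t$. Then $x_0=y_0=1$, and summing geometric series gives
$$x_{t+1}=\frac{qy_t}{p+qy_t},\qquad y_{t+1}=\frac{px_t}{q+px_t}.$$
With $\alpha_t:=q/x_t$ and $\beta_t:=p/y_t$, these equations become $\alpha_{t+1}=\beta_t+q$ and $\beta_{t+1}=\alpha_t+p$. Hence
$$\alpha_{2s}=s+q,\qquad\beta_{2s}=s+p,\qquad\alpha_{2s+1}=\beta_{2s+1}=s+1.$$
The $(s+1)$th child of a position exists with probability $q^{s+1}$. It is a record of height $t$ iff it has height $t$ and its $s$ left siblings have smaller heights. So the expected number of records of height $t$ among the children of the root is
$$\sum_{s\ge0}q^{s+1}(1-y_t)^s(y_t-y_{t+1})=\frac{q(y_t-y_{t+1})}{p+qy_t}=\frac{q(\beta_{t+1}-\beta_t)}{\alpha_{t+1}\beta_{t+1}}.$$
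By symmetry, the corresponding number for the children of a window is $p(\alpha_{t+1}-\alpha_t)/(\alpha_{t+1}\beta_{t+1})$. Multiplying it by $\kappa=q/p$ accounts for the grandchildren of the root. Since $\alpha_t+\beta_t$ increases by one in each step, we obtain
$$\rho=\sum_{t\ge1}\frac q{\alpha_t\beta_t}=q\Big(\frac{\pi^2}6+\sum_{s\ge1}\frac1{(s+q)(s+1-q)}\Big).\tag{3}$$
Euler's expansion $\pi\cot(\pi q)=\sum_{s\ge0}\big(\frac1{s+q}-\frac1{s+1-q}\big)$ shows that the last sum in (3) equals
$$\frac{\pi\cot(\pi q)}{1-2q}-\frac1{q(1-q)}$$
for $q\ne\frac12$. The right side of (3) is continuous on $(0,1]$. This proves the claim for $q<1$, and it shows that $\gamma(\frac12)=\pi^2/3-1$ and $\gamma(1)=2+\pi^2/6$.

For $P_1$, the first child of the root and all grandchildren are records. They contribute $2$ to $\rho$. Any other child is a record iff its only child is higher than all earlier grandchildren of the root. Positions have odd heights, and the probability $v_t$ of a height of at least $2t+1$ satisfies $v_0=1$ and $v_{t+1}=v_t/(1+v_t)$. So $v_t=1/(t+1)$, and the remaining contribution is
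$$\sum_{t\ge0}\sum_{s\ge0}2^{-s-1}(1-v_t)^s(v_t-v_{t+1})=\sum_{t\ge0}\frac1{(t+2)^2}=\frac{\pi^2}6-1.$$
Hence $1+\rho=2+\pi^2/6$. ∎

**Theorem 12.** *Let $n\to\infty$, and let $A$ be chosen uniformly from one of the following sets of inputs with $n$ positions.*

- (a) *All inputs with $k$ windows, where $k/(n+k)\to q\in(0,1)$.*
- (b) *All inputs with $k$ pairwise distinct windows, where $k/n\to q+q^2$ with $q\in(0,1)$.*
- (c) *All unit-step inputs. In this case, let $q:=1$.*

*Then $\Pr[\,|c(A)-\gamma(q)n|>\varepsilon n\,]=e^{-\Omega(n)}$ for every $\varepsilon>0$, and the expected cost is $(\gamma(q)+o(1))n$.*

*Proof.* We verify the weight condition of Lemma 10 for $P_q$. Lemma 11 then gives the concentration, and the expectation follows because $c(A)\le4n$.

To count inputs, we use a weak form of the cycle lemma. Consider a sequence of $k-1$ steps in which each margin advances by $n-1$ in total. Shift it cyclically so that it starts where the difference between the right and the left margin is smallest. It then describes an input leading from $(1,1)$ to $(n,n)$. So in any set of such sequences that is closed under cyclic shifts, a fraction of at least $1/k$ describes inputs.

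(a) Every input has weight at least $p^{2n}q^{2k}$, since the positions have $k$ children and at most $n$ grandchildren in total. By Stirling's formula, the number of inputs is at least
$$\frac1k\binom{n+k-3}{k-2}^2\ge p^{-2n}q^{-2k}e^{-o(n)}.$$

(b) Let $K:=\lfloor nq/p\rfloor$, which exceeds $k$ for large $n$. By repeating windows, each input in (b) yields $\binom{K-1}{k-1}$ inputs with $K$ windows and the same cost. Let $\mathcal A_n$ be the set of all inputs obtained in this way. The cost has the same distribution on $\mathcal A_n$ as on the original set, and all weights are at least $p^{2n}q^{2K}$.

To bound $|\mathcal A_n|$, let $f:=\lfloor q^2n\rfloor$. Consider the sequences in which $f$ steps move only the left margin, $f$ steps move only the right margin, and $k-1-2f$ steps move both. Including the choice of repetitions, we get
$$|\mathcal A_n|\ge\frac1k\binom{K-1}{K-k,\ f,\ f,\ k-1-2f}\binom{n-2}{k-2-f}^2.$$
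The four parts of the multinomial coefficient have limiting proportions $q^2,pq,pq,p^2$, and $(k-f)/n\to q$. With $H:=-p\ln p-q\ln q$, the right side is therefore $e^{2KH+2nH+o(n)}=p^{-2n}q^{-2K}e^{o(n)}$.

(c) In a unit-step input, the children of a position $i\ge2$ are the windows with right margin $i-1$. The first of them is a leaf, and each of the others has one child. There are $n-1$ windows of the latter kind, so every unit-step input has weight $2^{-2n+1}$. The number of these inputs is at least $\binom{2n-2}{n-1}/(2n-1)=4^ne^{-o(n)}$. ∎

## 6. Applications and Related Work

Our lower bounds apply to every aggregation algorithm that uses only associativity, even if it knows all windows in advance. They do not cover algorithms that use inverses or inspect the data. Two-Stacks, as analyzed by Tangwongsan, Hirzel, and Schneider [13], spends one application per insertion, one per query, and one per eviction in the amortized sense. Corollary 9 shows that the resulting bound $2n+k$ is best possible, up to a logarithmic term, for $n/2\le k\le2n$. Typical inputs are cheaper. For example, $n$ distinct windows cost about $2.596\,n$ on average, by Theorem 12(b) with $q=(\sqrt5-1)/2$. The greedy algorithm realizes this saving online.

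The closest work is [2], to which the algorithm, its optimality, and the bound $4n-2$ are due. Heimes, Traytel, and Schneider [7] verify the algorithm's functional correctness in a proof assistant. Maslen and Rockmore [10] count the operations of several algorithms for windows of a fixed length, where about three applications per element suffice. The reuse of partial results in [2] is a form of path compression, which Tarjan [14] applied to semigroup products along paths. FlatFIT [12] maintains sliding windows in a similar way. We are not aware of an earlier determination of the exact worst case or of the average case of the optimum for windows of varying size.

The cells of an instance form a skew shape. Sets of cells in which none blocks another are the 0-1 fillings that avoid one of the two diagonal patterns of size two. Jelínek and Karpilovskij [8] and Eu and Lee [5] count pattern-avoiding fillings of skew shapes. The charging argument of Lemma 2 applies to every set of cells without blocking, so $\mu(A)$ is the largest size of such a set for an input $A$. Our results therefore also give the extremal and the typical value of this maximum.

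The tree $T(A)$ is a variant of the classical genealogy of a queue, which goes back to Kendall [9]. Boussicault, Rinaldi, and Socci [3] use a similar tree encoding of parallelogram polyominoes. Old leaves were introduced by Chen, Deutsch, and Elizalde [4]. Hackl, Heuberger, Kropf, and Prodinger [6] analyze the repeated removal of leaves and of old leaves from random plane trees. The constant $\pi^2/6-1$ also arises in their work, for a different parameter, the number of old paths. Averaging over small subtrees, as in Lemma 10, follows Aldous's theory of fringe distributions [1]. What connects these notions to sliding windows is Lemma 4, by which removing the leaves of $T(A)$ preserves all remaining decisions of the greedy algorithm.
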